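# Information-theoretic signatures determine Bayesian hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic measures describe higher-order dependence, but they are commonly thought to reveal little about the mechanisms behind it. Existing links between Partial Information Decomposition (PID) and causal structure use the pattern of vanishing atoms and stop at Markov equivalence. Here we prove that the numerical values of the underlying Shannon measures generically determine the whole model. For every Bayesian hypergraph on binary variables and almost every choice of parameters, the most parsimonious hypergraph that reproduces the entropies defines the same family of distributions as the true one. This recovers hyperedges and causal orders that no conditional independence can detect. For connected hypergraphs, the joint distribution itself is generically determined, up to renaming states, if and only if no hyperedge contains every variable. Within the model, each hyperedge need only be observed together with one neighbor. We also prove identifiability over arbitrary finite alphabets for large, fully connected undirected systems. The proofs use the Ax–Schanuel theorem to turn equalities between entropies into algebraic constraints.

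## 1 Introduction

A basic question about a multivariate system is whether its statistical behavior reveals its mechanisms. Behavior is often summarized by mutual information, synergy and related quantities, while mechanisms are represented by graphs or hypergraphs. Pairwise mechanisms can generate synergy (Rosas et al., 2022), and group mechanisms leave traces at orders where they do not act (Danovski et al., 2026). Distributions with different structures can even agree on every Shannon measure (James and Crutchfield, 2017). Recent reviews accordingly caution that these measures do not identify mechanisms (Pérez-Reche, 2026; Villegas and Meloni, 2026).

Chiang et al. (2025) proposed reading Bayesian networks and hypergraphs from local PID signatures. Their criteria ask which atoms are positive, under assumptions on both the redundancy measure and the distribution. They leave two ambiguities. Markov-equivalent structures remain indistinguishable, and several small hyperedges may show the same pattern as one large hyperedge.

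Here we use the values of the atoms, together with the entropy of each variable. For binary systems, these numbers generically identify the model as completely as the joint distribution does. The difficulty is global uniqueness. Each entropy equation can have two solutions, and we must exclude every other combination of solutions in every competing model. Since the equations are transcendental, the usual algebraic identifiability arguments do not apply directly.

Our contributions are: (i) We identify binary Bayesian hypergraph distributions from local entropies and show that the locality requirement is sharp. (ii) We identify every binary hypergraph model, with no faithfulness assumption and no restriction on the redundancy measure. (iii) We show that the recovered model determines hyperedges and causal orders beyond Markov equivalence. (iv) We extend identification to large, fully connected undirected systems over arbitrary finite alphabets.

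## 2 Preliminaries

### 2.1 Partial Information Decomposition and signatures

Let $V$ index $n$ variables with finite state spaces $\mathcal X_v=\{0,1,\dots\}$, each of size at least two. We write $p_A$ for the marginal of $p$ on $A\subseteq V$ and call its values *cells*. Its entropy is
$$h_A(p)=-\sum_x p_A(x)\log p_A(x).$$
We abbreviate $A\cup\{w\}$ to $A+w$.

Throughout, $\mathcal K$ is a family of subsets of $V$ that is closed under taking subsets. The *$\mathcal K$-signature* of $p$ is $(h_A(p))_{A\in\mathcal K}$. The *full signature* uses all subsets. A *relabeling* permutes the states of each variable separately, and it preserves every signature.

In any PID (Williams and Beer, 2010), the atoms for target $X_w$ and sources $X_A$ sum to
$$I(X_w;X_A)=h_w+h_A-h_{A+w}.$$
Thus the single-variable entropies and the PIDs within the sets of $\mathcal K$ determine the $\mathcal K$-signature, whichever redundancy measure is used.

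### 2.2 Bayesian hypergraph

We follow Javidian et al. (2020). A hyperedge $\varepsilon$ of $\mathcal H$ has a tail $T(\varepsilon)$ and a nonempty head $H(\varepsilon)$. We also write $\varepsilon$ for their union, and call $\varepsilon$ *maximal* if this set is maximal under inclusion. Every variable belongs to some head.

The chain components $\tau$ are ordered so that each head lies in one component and its tail lies in earlier ones. The *model* $M(\mathcal H)$ consists of the strictly positive distributions
$$p(x)=\prod_\tau \frac{1}{Z_\tau(x_{\mathrm{pa}(\tau)})}\prod_{\varepsilon:\,H(\varepsilon)\subseteq\tau}\psi_\varepsilon(x_\varepsilon).$$
Here the *parent set* $\mathrm{pa}(\tau)$ is the union of the tails involved, and $Z_\tau$ normalizes the conditional distribution of $X_\tau$. This class includes Bayesian networks, logistic networks, Ising models and hierarchical log-linear models.

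Define
$$\mathcal S(\mathcal H)=\{S: S\subseteq\varepsilon\text{ and }S\cap H(\varepsilon)\ne\emptyset\text{ for some }\varepsilon\}.$$
Distinct variables $u,v$ are *adjacent* if $\{u,v\}\in\mathcal S(\mathcal H)$. For $S\in\mathcal S(\mathcal H)$ and an assignment $a$ on $S$ with no zero coordinate, put $f_{S,a}(x)=\mathbf 1[x_S=a]$. The model has the parametrization
$$p_\theta(x_\tau\mid x_{<\tau})\propto\prod_{S,a}\theta_{S,a}^{f_{S,a}(x)},$$
where $S$ ranges over the sets whose last component is $\tau$.

Let $d(\mathcal H)$ be the number of parameters. "Almost every" refers to Lebesgue measure on $\Theta=(0,\infty)^{d(\mathcal H)}$. Competing hypergraphs always have the same variables and state spaces.

## 3 Identification of Causal Structures from Signatures

We first identify distributions, then structures, and finally consider larger alphabets. The proofs are in Appendix B.

### 3.1 Distributions from local signatures

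**Definition (Window).** A family $\mathcal K$ is a *window* for $\mathcal H$ if, for every maximal hyperedge $\varepsilon$, it contains $\varepsilon+c$ for some $c\notin\varepsilon$ adjacent to a variable of $\varepsilon$.

A connected hypergraph has a window exactly when no hyperedge equals $V$. Indeed, if $\varepsilon\ne V$, some hyperedge meets both $\varepsilon$ and its complement, and any of its head variables is adjacent to a variable on the other side.

**Theorem 1 (Local signatures identify the distribution).** *Let the variables be binary and let $\mathcal K$ be a window for $\mathcal H$. Almost every $p\in M(\mathcal H)$ has the following property. If $q\in M(\mathcal H')$ has the same $\mathcal K$-signature and $d(\mathcal H')\le d(\mathcal H)$, then, after relabeling $q$:*

*(i) $q_A=p_A$ for every $A\in\mathcal K$.*

*(ii) If $\mathcal H'=\mathcal H$, or if $\mathcal K$ contains the hyperedges and parent sets of both hypergraphs, then $q=p$ and $M(\mathcal H')=M(\mathcal H)$.*

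*Proof.* See Section B.3.

Given the hypergraph, at most $\sum_\varepsilon 2^{|\varepsilon|+1}$ local entropies therefore determine all its mechanisms. The neighbors cannot be omitted.

**Theorem 2 (Sharpness).** *Let $\mathcal H$ be connected, with $n\ge2$ binary variables, and let $\mathcal K_0$ consist of the subsets of its hyperedges. For every $p$ in a nonempty open subset of $M(\mathcal H)$, some $q\in M(\mathcal H)$ has the same $\mathcal K_0$-signature but is not a relabeling of $p$.*

*Proof.* See Section B.4.

Together, these theorems give an exact criterion. **For a connected hypergraph on $n\ge2$ binary variables, the full signature generically identifies the distribution within the model if and only if no hyperedge contains every variable.**

*Remark:* Suppose a connected binary hypergraph has hyperedges of size at most $k$, where $2\le k<n$. Entropies of at most $k+1$ variables identify its distribution within the model. Entropies of at most $k$ variables do not suffice for the complete undirected $k$-uniform hypergraph. The spillover of dependence to the next order is what removes the ambiguity. For pairwise mechanisms, marginal entropies and PIDs with at most two sources suffice.

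### 3.2 Hyperedges and causal order

Even when the parameters are ambiguous, the model is identified.

**Theorem 3 (Identification of the model).** *Let $\mathcal H$ be any Bayesian hypergraph on binary variables. For almost every $p\in M(\mathcal H)$, if $d(\mathcal H')\le d(\mathcal H)$ and some distribution in $M(\mathcal H')$ has the full signature of $p$, then $M(\mathcal H')=M(\mathcal H)$.*

*Proof.* See Section B.5.

Hypergraphs with the same model generate exactly the same distributions, so this is the finest possible conclusion. Some parsimony condition is also unavoidable, since the saturated model contains every positive distribution.

**Corollary 4 (Beyond Markov equivalence).** *In the sense of Theorem 3, the full signature determines:*

*(i) the family $\mathcal S(\mathcal H)$, and hence the variable set of every maximal hyperedge;*

*(ii) the causal order, apart from the order of its first $k+2$ variables, in the class where each variable receives a hyperedge from every set of at most $k$ predecessors, for fixed $k\ge1$.*

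*Proof.* See Section B.6.

For example, consider the hyperedges $\{1,2\}\to3$, $\{1,2\}\to4$ and $3-4$. Chiang et al. (2025) merge them into $\{1,2\}\to\{3,4\}$ because the conditional independences agree. Part (i) separates the two structures. In part (ii), all $n!$ orders are Markov equivalent. For fully connected logistic networks, where $k=1$, the signature leaves at most six.

**Procedure 1 (Discovery from a binary signature).**

1. **Entropy recovery.** Obtain the full signature from the PID atoms and marginal entropies.
2. **Candidate enumeration.** Construct marginals in increasing order of size. Once its proper marginals are fixed, $p_A$ lies on a line. Entropy is strictly concave on that line, so there are at most two choices (Walsh and Weber, 2011).
3. **Model selection.** Among the candidates $q$ and the hypergraphs with $q\in M(\mathcal H')$, return a pair minimizing $d(\mathcal H')$.

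For almost every parameter, this returns the true model. If $\mathcal H$ has a window, it also returns the true distribution up to relabeling.

### 3.3 Larger alphabets

Binary distributions have as many entropies as free cells. With larger alphabets, the entropies are exponentially fewer. Identification nevertheless holds in large systems.

**Theorem 5 (Arbitrary finite alphabets).** *For all $k,\ell\ge2$ there is an $n_0(k,\ell)$ with the following property. Let $\mathcal H$ have $n\ge n_0$ variables, each with at most $\ell$ states. Suppose all tails are empty, every hyperedge has at most $k$ variables, and every pair of variables is adjacent.*

*For almost every $p\in M(\mathcal H)$, if $q\in M(\mathcal H')$ has the same full signature and $d(\mathcal H')\le d(\mathcal H)$, then $q$ is a relabeling of $p$ and $M(\mathcal H')=M(\mathcal H)$. The competitor $\mathcal H'$ may be directed.*

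*Proof.* See Section B.7.

*Remark:* A size condition is necessary. The pairwise model on three ternary variables has eighteen parameters and only seven entropies.

## 4 Related Works

The closest work is Chiang et al. (2025), who pose the problem of identifying hypergraph structure from informational signatures. Entropic approaches to causal inference use inequalities to exclude candidate structures (Chaves et al., 2014). Our theorems instead invert the entropy map on a model.

Walsh and Weber (2011) give the finite recursion used in Procedure 1. We show that parsimony selects the correct solution. Thakor et al. (2016) characterize distributions through the entropies of auxiliary partition variables, whereas we use only the original variables.

It is known that the full distribution can separate Markov-equivalent restricted models. Heckerman and Geiger (1995) observed this for sigmoid networks, and Enouen et al. (2025) study it for directed hypergraphs. The new point in Corollary 4 is that Shannon measures retain this information.

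Our main external tool is the theorem of Ax (1971). Tensor expressions for entropy of the kind used in Section B.2 occur in the work of Cathelineau (1988).

## 5 Discussion

In binary Bayesian hypergraphs, higher-order behavior generically determines the model of higher-order mechanisms. Markov equivalence remains a barrier for unrestricted Bayesian networks, where equivalent graphs have the same model. For hypergraphs, numerical signatures can resolve finer distinctions.

Our results concern exact population quantities and fully observed systems, and they use marginal entropies in addition to PID atoms. Procedure 1 is exhaustive, so efficient decoding and finite-sample guarantees remain open. So does identification over larger alphabets for sparse or directed hypergraphs.

## Appendix A. Additional Information

We write $M,d,\Theta$ for the objects associated with $\mathcal H$, and $M',d',\Theta'$ for those associated with $\mathcal H'$.

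### A.1 Properties of the model

**Lemma 6.**

*(a) The map $\theta\mapsto p_\theta$ is a rational diffeomorphism onto $M$. The model is defined by rational equations in the open simplex. A rational identity holding on a subset of $M$ of positive measure holds throughout $M$.*

*(b) The model is invariant under relabeling and contains all positive product distributions. Its closure therefore contains every point mass, and the cells of each $p_A$ are linearly independent functions on any nonempty open subset of $M$.*

*(c) The map from $\theta$ to the marginals on hyperedges is injective and has injective differential.*

*(d) Any two adjacent variables are dependent under some $p\in M$.*

*Proof.* Möbius inversion expresses each parameter as a ratio of products of conditional probabilities. These expressions define $\theta(p)$ for every positive $p$, and $M=\{p:p=p_{\theta(p)}\}$. This gives (a). Part (b) follows from the factorization and (a).

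For (c), fix the distribution of the variables preceding $\tau$. The expected features associated with $\tau$ form the gradient of $\mathbb E\log Z_\tau$ in the logarithms of its parameters. The Hessian is the expected conditional covariance of these features.

A nonzero combination of the features vanishes when $x_\tau=0$ but not identically, so it is not a function of the preceding variables alone. The Hessian is therefore positive definite. Induction over components gives injectivity, and the Jacobian of the expected features is block triangular with nonsingular diagonal blocks.

For (d), set all parameters to one except a parameter of the given pair. ∎

Let $W_S$ be the space of functions of $x_S$ that sum to zero over each coordinate of $S$. The functions on $\mathcal X_A$ decompose as $\bigoplus_{S\subseteq A}W_S$. Over $\mathbb Q$ or $\mathbb R$, these summands are irreducible and pairwise nonisomorphic under relabeling, being tensor products of standard and trivial representations of symmetric groups.

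### A.2 The Ax–Schanuel theorem

We use the following case of Ax (1971, Theorem 3).

*Let $z_1,\dots,z_r$ be positive real-analytic functions on an open ball. Suppose no nontrivial product of their integer powers is constant. If their Jacobian has generic rank $\rho$, then*
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_r,\log z_1,\dots,\log z_r)\ge r+\rho .$$

## Appendix B. Proofs

The argument has three stages. A failure of generic identification produces two analytic families with equal signatures (B.1). If one family is algebraic over the other, their marginals agree up to relabeling (B.2). Finally, we use the hypergraph to exclude transcendental dependence (B.3 and B.7).

### B.1 Correspondences

A *correspondence* consists of an open ball $D$ and real-analytic submersions $\theta:D\to\Theta$ and $\eta:D\to\Theta'$ whose distributions $p$ and $q$ have equal $\mathcal K$-signatures throughout $D$.

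We call $(\mathcal H,\mathcal K)$ *rigid* if, for every correspondence with any $\mathcal H'$, one relabeling of $q$ makes $q_A=p_A$ on $D$ for all $A\in\mathcal K$.

**Lemma 7.** *Suppose the signature map $h:\Theta\to\mathbb R^{\mathcal K}$ has generic rank $d$, and $d'\le d$. Let $Z$ be the set of pairs with equal signatures in some open subset of $\Theta\times\Theta'$. If the projection of $Z$ to $\Theta$ has positive measure, there is a correspondence with values in $Z$.*

*Proof.* A real-analytic set is a countable union of analytic submanifolds (Bierstone and Milman, 1988). The set where $h$ has rank below $d$ is null. By Sard's theorem, one of the submanifolds of $Z$ therefore projects submersively to $\Theta$ at a point where $h$ has rank $d$.

Choose a local analytic section $\theta\mapsto\eta(\theta)$. The map $h$ factors through $\eta$, so $\eta$ has rank $d$. Hence $d'=d$ and $\eta$ is a submersion. ∎

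**Lemma 8.** *If $(\mathcal H,\mathcal K)$ is rigid and $\mathcal K$ contains every hyperedge of $\mathcal H$, then the conclusions of Theorem 1 hold, over any finite alphabets.*

*Proof.* Suppose $h$ has generic rank $s<d$. Near a generic diagonal point, the set $\{h(\theta)=h(\theta')\}$ is a manifold of dimension $2d-s$ with both projections submersive. Rigidity and Lemma 6(c) make it locally a graph over $\theta'$, of dimension $d$. This is a contradiction, so $h$ has generic rank $d$.

Apply Lemma 7 to the open set of pairs whose $\mathcal K$-marginals agree under no relabeling. Rigidity shows that the exceptional parameters form a null set. There are finitely many competitors, so (i) follows.

If $\mathcal H'=\mathcal H$, Lemma 6(c) gives $q=p$. Under the other condition in (ii), $\log p-\log q$ is a sum of functions of sets in $\mathcal K$. Thus
$$\sum_x(p(x)-q(x))(\log p(x)-\log q(x))=0,$$
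which again gives $q=p$.

Finally, discard the null sets $M\cap M'$ for which $M\not\subseteq M'$. We then have $M\subseteq M'$ and $d'\le d$, so $M$ is open in $M'$. Lemma 6(a) gives $M=M'$. ∎

### B.2 Symbolic entropies

Fix a correspondence, and regard all parameters and cells as analytic functions on $D$. Put
$$F=\mathbb R(\theta,\eta),\qquad e=\operatorname{trdeg}\bigl(F/\mathbb R(\eta)\bigr).$$
Let $\Omega$ be the space of Kähler differentials of $F$ over $\mathbb R(\eta)$. It has dimension $e$ over $F$ and is spanned by the $\mathrm d\theta_i$. Its dual consists of the derivations of $F$ that vanish on $\mathbb R(\eta)$. We write $\operatorname{dlog}z=\mathrm dz/z$.

Let $\Gamma$ be the multiplicative group generated by both parameter vectors, all cells of $p$ and $q$, and the positive constants, taken modulo constants. It is free abelian of finite rank. Define
$$s_A(p)=\sum_x p_A(x)\otimes[p_A(x)]\in F\otimes_{\mathbb Z}\Gamma .$$
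For a configuration $y$ of all the variables, define the real vector space
$$\Lambda_y=\operatorname{span}_{\mathbb R}\{\operatorname{dlog}p_A(y_A):A\in\mathcal K\}\subseteq\Omega .$$

**Lemma 9.** *The elements $s_A(p)-s_A(q)$, for $A\in\mathcal K$, span an $F$-space of dimension at most $e$. Moreover, $\dim_{\mathbb R}\Lambda_y\le e$ for every $y$.*

*Proof.* Choose representatives $z_1,\dots,z_r$ of a basis of $\Gamma$. They generate $F$ over $\mathbb R$. Since $\eta$ is a submersion, their Jacobian has rank at least $d'$, and $\operatorname{trdeg}_{\mathbb R}F=d'+e$. Ax's theorem gives
$$\operatorname{trdeg}_F F(\log z_1,\dots,\log z_r)\ge r-e.$$
Each equality $h_A(p)=h_A(q)$ is an affine equation over $F$ in the $\log z_j$. Its linear part is the coordinate vector of $s_A(p)-s_A(q)$. These vectors therefore have rank at most $e$.

Next, choose a real basis $(\omega_i)$ of the real span of $\operatorname{dlog}\Gamma$. Write
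$$\operatorname{dlog}p_A(x)=\sum_i c_{A,x,i}\,\omega_i,\qquad c_{A,x,i}\in\mathbb R.$$
Apply $\operatorname{dlog}$ to the second tensor factor. It kills every cell of $q$, so the matrix
$$\Bigl(\sum_x c_{A,x,i}\,p_A(x)\Bigr)_{A,i}$$
has rank at most $e$.

Keep the real numbers $c_{A,x,i}$ fixed. The minors of order $e+1$ are polynomials in $p$ that vanish on an open subset of $M$, and hence on the closure of $M$. At the point mass at $y$, the matrix becomes $(c_{A,y_A,i})$, whose rank is $\dim_{\mathbb R}\Lambda_y$. ∎

**Lemma 10.** *If $e=0$, one relabeling of $q$ makes $q_A=p_A$ for all $A\in\mathcal K$.*

*Proof.* We induct on $|A|$, choosing the relabeling at the singletons. Suppose all proper marginals of $p_A$ and $q_A$ agree, and omit the subscript $A$. By Lemma 9, every homomorphism $\nu:\Gamma\to\mathbb Q$ satisfies
$$\sum_x p(x)\,\nu(p(x))=\sum_x q(x)\,\nu(q(x)).\tag{1}$$

Let $\Phi\subseteq\mathbb Q^{\mathcal X_A}$ consist of the functions $x\mapsto\nu(p(x))$. Its orthogonal complement is spanned by the integer vectors $m$ for which $\prod_x p(x)^{m(x)}$ is constant. By Lemma 6(a,b), this condition is invariant under relabeling. The decomposition in Section A.1 leaves two cases.

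**Case 1: $\Phi\subseteq\bigoplus_{S\subsetneq A}W_S$.** Since the proper marginals agree, the left side of (1) equals $\sum_xq(x)\nu(p(x))$. Linear independence of the $q(x)$ gives $\nu(p(x))=\nu(q(x))$ for all $\nu$ and $x$. Hence $q(x)=c_xp(x)$ for constants $c_x$. Summing over $x$ and using linear independence gives $c_x=1$.

**Case 2: $W_A\subseteq\Phi$.** For $\varphi\in W_A$, equation (1) expresses $\sum_x\varphi(x)p(x)$ as a rational linear combination of the $q(x)$. The induction hypothesis does the same for the other summands. Thus
$$p(y)=\sum_xL_{yx}\,q(x)$$
for a rational matrix $L$. By linear independence, $L$ is invertible and its columns sum to one.

Substitution in (1) gives $\nu(q(x))=\sum_yL_{yx}\nu(p(y))$ for every $\nu$. If $N$ is a common denominator of the entries of $L$, then
$$\bigl((L^{-1}p)(x)\bigr)^N=c_x\prod_y p(y)^{NL_{yx}}\tag{2}$$
for positive constants $c_x$. This rational identity holds throughout $M$.

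If $|A|=1$, the $p(y)$ are pairwise nonproportional affine polynomials on a simplex, and $(L^{-1}p)(x)$ is affine. Unique factorization in (2) shows that each column of $L$ has at most one nonzero entry. Therefore $L$ is a permutation matrix, which gives the required relabeling.

If $|A|\ge2$, agreement of the single-variable marginals gives
$$\sum_{y:\,y_v=i}L_{yx}=\mathbf 1[x_v=i].$$
On product distributions, the right side of (2) is therefore $c_xp(x)^N$. The positive product distributions form a connected set, so $(L^{-1}p)(x)/p(x)$ is constant on them. They also span $\mathbb R^{\mathcal X_A}$, so $L^{-1}$ is diagonal. The columns of $L$ sum to one, and hence $L$ is the identity. ∎

### B.3 Proof of Theorem 1

By Lemmas 8 and 10, it suffices to prove that $e=0$ for every correspondence.

For binary variables, the cells $p_A(y_A)$, with $A\in\mathcal K$, determine all $\mathcal K$-marginals by inclusion–exclusion. Lemma 6(c) then shows that $\Lambda_y$ spans $\Omega$ over $F$. Combined with Lemma 9, this gives
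$$F\otimes_{\mathbb R}\Lambda_y\ \cong\ \Omega\qquad\text{for every }y.\tag{3}$$
In particular, elements of $\Lambda_y$ that are dependent over $F$ are already dependent over $\mathbb R$.

**Step 1: Distinct conditional probabilities vary independently.** Fix $w$ and $y$. For $w\notin A$ and $A+w\in\mathcal K$, put $r_A=p(y_w\mid y_A)$. Let $E$ be the real span of the $\operatorname{dlog}p_B(y_B)$ with $B\in\mathcal K$ and $w\notin B$. If $y'$ is $y$ with coordinate $w$ flipped, then
$$\Lambda_y=E+\operatorname{span}_{\mathbb R}\Bigl\{\frac{\mathrm dr_A}{r_A}\Bigr\},\qquad
\Lambda_{y'}=E+\operatorname{span}_{\mathbb R}\Bigl\{\frac{\mathrm dr_A}{1-r_A}\Bigr\}.$$

List the distinct functions $r_A$ with nonzero differential as $\rho_1,\rho_2,\dots$. We claim that their differentials are independent over $F$ modulo the $F$-span of $E$.

Otherwise, take a minimal dependent set $I$. Its relation is unique up to a factor in $F$. Applying (3) at $y$ and $y'$ gives nonzero real coefficients $a_i,b_i$ with
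$$\sum_{i\in I}a_i\frac{\mathrm d\rho_i}{\rho_i}\in E,\qquad
\sum_{i\in I}b_i\frac{\mathrm d\rho_i}{1-\rho_i}\in E.$$
These relations are proportional. Hence the odds $\rho_i/(1-\rho_i)$, for $i\in I$, are constant multiples of one another on $M$. At the uniform distribution, all the odds equal one. The $\rho_i$ therefore coincide, so $|I|=1$.

For the one remaining function $\rho$, both $\mathrm d\rho/\rho$ and $\mathrm d\rho/(1-\rho)$ lie in $E$. They are proportional over $F$, and hence over $\mathbb R$ by (3). This makes $\rho$ constant, a contradiction. The claim follows.

Consequently, whenever $\mathrm dr_A\ne0$, there is a derivation $\xi$ over $\mathbb R(\eta)$ with
$$\xi r_A=1,\qquad \xi r_B=0\ \text{ if }r_B\ne r_A,\qquad \xi p_B(y_B)=0\ \text{ if }w\notin B\in\mathcal K.\tag{4}$$

**Step 2: Free sets.** Call a nonempty $U\in\mathcal K$ *free* if some derivation $\xi$ over $\mathbb R(\eta)$ satisfies $\xi p_U\ne0$, while $\xi p_C=0$ for every $C\in\mathcal K$ that does not contain $U$.

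We claim that $A+w$ is free whenever $\mathrm dr_A\ne0$ and $r_B\ne r_A$ for all $B\subsetneq A$.

Suppose $r_B=r_A$ for some $B$. By relabeling invariance, $p(x_w\mid x_A)=p(x_w\mid x_B)$ for all $x$. This function depends only on $x_w$ and $x_{A\cap B}$, so it equals $p(x_w\mid x_{A\cap B})$. Thus $r_{A\cap B}=r_A$, and minimality gives $A\subseteq B$.

The derivation in (4) therefore kills $p_C(y_C)$ for every $C\in\mathcal K$ that does not contain $A+w$. By inclusion–exclusion, it kills all cells of these marginals. On the other hand, $\xi p_{A+w}(y_{A+w})=p_A(y_A)\ne0$. This proves the claim.

If $e>0$, some $p_C(y_C)$ has nonzero differential. By the chain rule for probabilities, so does some $r_A$, for a suitable $w$. Taking $A$ minimal shows that a free set exists.

**Step 3: Free sets grow.** Suppose $U$ is free, $c\notin U$ is adjacent to a variable of $U$, and $U+c\in\mathcal K$. We show that $U+c$ is free.

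Let $\xi$ witness that $U$ is free, and put $\chi(x)=(-1)^{\sum_{u\in U}x_u}$. Both $\xi p_U$ and $\xi p_{U+c}$ sum to zero over each coordinate in $U$. Hence
$$\xi p_U(x)=t\chi(x),\qquad \xi p_{U+c}(x)=g(x_c)\chi(x),$$
with $t\ne0$. It follows that
$$\xi\,p(x_c\mid x_U)=\frac{\chi(x)}{p_U(x_U)}\bigl(g(x_c)-t\,p(x_c\mid x_U)\bigr).$$
If this vanished for every $x$, then $X_c$ would be independent of $X_U$ throughout $M$, contrary to Lemma 6(d).

Choose $y$ where it does not vanish, and take $w=c$. Then $\xi r_U\ne0$. For $B\subsetneq U$ we have $\xi r_B=0$, since neither $B$ nor $B+c$ contains $U$. Step 2 shows that $U+c$ is free.

**Step 4: Contradiction.** Every free set lies in a hyperedge. Otherwise, its derivation kills all hyperedge marginals. It then kills $\theta$ by Lemma 6(c), and so it is zero.

Suppose $e>0$, and choose a free set $U$ inside a maximal hyperedge $\varepsilon$. If $U\ne\varepsilon$, some variable of $\varepsilon\setminus U$ is adjacent to a variable of $U$. Any choice works if $U$ meets the head, and a head variable works otherwise.

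Repeated use of Step 3 makes $\varepsilon$ free. The window then supplies a free set $\varepsilon+c$, which lies in no hyperedge by maximality. This contradiction proves $e=0$. ∎

### B.4 Proof of Theorem 2

Let $\tau$ be the last component. Choose a maximal hyperedge $\varepsilon$ that meets $\tau$. It meets $\tau$ in its head, and connectedness gives $|\varepsilon|\ge2$.

By the proof of Lemma 6(c), the moments $m_S=\Pr(X_S=\mathbf 1)$, for $S\in\mathcal S(\mathcal H)$, are local coordinates near the uniform distribution. Vary only $m_\varepsilon$.

The marginal on $V\setminus\tau$ remains fixed. Every member of $\mathcal K_0$ that meets $\tau$ belongs to $\mathcal S(\mathcal H)$. Since $\varepsilon$ is maximal, every $\mathcal K_0$-marginal except $p_\varepsilon$ therefore remains fixed.

The marginal $p_\varepsilon$ moves along a line on which entropy has negative second derivative. On the line through the uniform distribution, the maximum occurs at that distribution. Hence each sufficiently nearby $p$ that is not the maximizer on its own line has a distinct partner $q$ with equal entropy.

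Require also that no variable of $p$ has a uniform marginal. These conditions define a nonempty open set. Since $p$ and $q$ have the same single-variable marginals, no nontrivial relabeling can map one to the other. ∎

### B.5 Proof of Theorem 3

The recursion in Procedure 1 shows that the full signature has finite fibers on binary distributions. By the constant rank theorem, an analytic family of binary distributions therefore has the same generic rank as its signature.

In particular, Lemma 7 applies. It suffices to prove that any correspondence for the full signature forces $M=M'$. We induct on $n$, the case $n=1$ being immediate.

**Case 1: $\mathcal H$ is disconnected.** Choose a nontrivial partition $V=V_1\sqcup V_2$ that no hyperedge crosses. The identity $h_V=h_{V_1}+h_{V_2}$ makes the parts independent under $q$, and hence throughout $M'$. By Lemma 6(d), no hyperedge of $\mathcal H'$ crosses the partition either. Both models are products, and induction applies to each factor.

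**Case 2: $\mathcal H$ is connected and no hyperedge equals $V$.** The full family is a window. Section B.3 and Lemma 10 give $p=q$ on $D$ after relabeling. The models share a subset that is open in each, so they coincide.

**Case 3: A hyperedge equals $V$.** Choose $w$ in its head. Write $\mathcal H-w$ for the hypergraph obtained by deleting $w$ and discarding hyperedges whose heads become empty. The conditional distribution of the last component is unrestricted. Thus $M$ consists of all positive extensions of distributions in $M(\mathcal H-w)$.

Equality of signatures shows that $p$ and $q$ have the same generic rank on $D$, as do $p_{V\setminus w}$ and $q_{V\setminus w}$. Marginalizing $w$ in $M'$ therefore has generic fibers of dimension $2^{n-1}$, just as in $M$.

This is the dimension of the set of all extensions of a fixed marginal. Since $M'$ is defined by rational equations, it contains every positive extension of the marginal of a generic member. By continuity, the same holds for every member.

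A distribution on $V\setminus w$, extended by an independent uniform $X_w$, lies in $M'$ exactly when it lies in $M(\mathcal H'-w)$. To see one direction, substitute $x_w=0$ in the conditional factors. For the other, set all parameters involving $w$ to one.

Thus $M'$ consists of all positive extensions of distributions in $M(\mathcal H'-w)$. Marginalization is a submersion onto each smaller model, so it gives a correspondence between them. Induction completes the proof. ∎

### B.6 Proof of Corollary 4

By Theorem 3, it suffices to recover the stated information from $M$.

**(i)** At the uniform distribution, the score for $\log\theta_{S,a}$ is
$$f_{S,a}-\mathbb E[f_{S,a}\mid X_{<\tau}],$$
where $\tau$ is the last component meeting $S$. It lies in the sum of the spaces $W_R$ with $R\subseteq S$ and $R\cap\tau\ne\emptyset$.

The tangent space of $M$ is therefore contained in $\bigoplus_{S\in\mathcal S(\mathcal H)}W_S$. Both spaces have dimension $d$, so they are equal. This determines $\mathcal S(\mathcal H)$.

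**(ii)** Suppose $n\ge k+3$, and expand $\log p$ as a multilinear polynomial. Each log-conditional is a polynomial of degree at most $k+1$, minus a log-normalizer depending only on the predecessors. Hence the monomial $\prod_{v\ne w}x_v$ can occur only if $w$ is last.

For the last variable it does occur. Choose its normalizer to be $1+\exp(b+\beta\sum_{v\ne w}x_v)$. With $g(b)=\log(1+\exp b)$, the coefficient is
$$-\beta^{n-1}g^{(n-1)}(b)+O(\beta^n).$$
This is not identically zero, because $g$ is not a polynomial. Thus $M$ determines the last variable. Marginalize it and repeat until $k+2$ variables remain. ∎

### B.7 Proof of Theorem 5

**Step 1: A Jacobian condition.** We show that, for large $n$ and every $w,y$, the map
$$\theta\longmapsto\bigl(p_A(y_A)\bigr)_{A\subseteq V\setminus w}\tag{5}$$
has generic rank $d$. By relabeling, take $y=0$.

Write $p(x)\propto\exp\langle t,f(x)\rangle$, where $t=\log\theta$. Let $\pi_R$ be the probability that $R$ is exactly the set of nonzero variables outside $w$. These probabilities are linear combinations of the cells in (5).

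Suppose a model energy $\mathcal E=\langle t^0,f\rangle$ has a unique maximizer $x^R$ on the event defining $\pi_R$, and that its unique maximizer for $R=\emptyset$ is $0$. At $t=\beta t^0$,
$$\nabla_t\log(\pi_R/\pi_\emptyset)\longrightarrow f(x^R)\qquad(\beta\to\infty).$$
It suffices to construct an energy for which such vectors span $\mathbb R^d$.

Put $m=2k+3$ and $J=\lfloor(n-1)/m\rfloor$. Choose disjoint sets $C_1,\dots,C_J\subseteq V\setminus w$ of size $m$. Choose configurations $a^j$ that equal one on $C_j$, are nonzero outside $w$, and have the following covering property:

> For every $S\subseteq V\setminus w$ with $|S|\le k$, every nowhere-zero assignment on $S$, and every state of $w$, some $a^j$ with $C_j\cap S=\emptyset$ matches both.

Such configurations exist for large $n$. Choosing the unspecified coordinates independently and uniformly from their allowed states gives failure probability at most
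$$\ell(n\ell)^k\bigl(1-\ell^{-(k+1)}\bigr)^{J-k},$$
which tends to zero. This defines $n_0$.

Since all pairs are adjacent, the model contains the energy
$$\mathcal E(x)=-\tfrac12\mathbf 1[x_w\ne0]+\sum_j\sum_{u\in C_j}\sum_{v\ne u}\mathbf 1[x_u=1]\,g_{jv}(x_v),$$
where
$$g_{jv}(b)=\begin{cases}
\mathbf 1[b=1],&v\in C_j,\\
\mathbf 1[b=a^j_w]-\mathbf 1[a^j_w=0],&v=w,\\
\mathbf 1[b\ne0]\bigl(\mathbf 1[b=a^j_v]-\mathbf 1[a^j_v=1]\bigr),&\text{otherwise}.
\end{cases}$$
Its unique maximizer for $R=\emptyset$ is $0$.

Now take $R=C_j\cup S$, with $S\subseteq V\setminus(C_j+w)$ and $|S|\le k$. Suppose only $i<m$ variables of $C_j$ equal one. Changing the others to one gains
$$m(m-1)-i(i-1)\ge(m-i)(m-1)$$
within $C_j$, and loses at most $(m-i)(2k+1)$ elsewhere. Every maximizer therefore equals one on $C_j$.

With $C_j$ fixed in this way, correcting any $v\in S+w$ to $a^j_v$ gains $m$ and loses at most $2k+\frac12$. Thus the unique maximizer $x^R$ agrees with $a^j$ on $R+w$ and is zero elsewhere.

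Let a vector $\gamma$ be orthogonal to all these $f(x^R)$. Write $\gamma_B(a)$ for its coordinate at $(B,a_B)$, taking it to be zero if there is no such feature. Möbius inversion over $S$ gives
$$\sum_{B\subseteq C_j+w}\gamma_{S\cup B}(a^j)=0.$$

We prove $\gamma_S=\gamma_{S+w}=0$ by descending induction on $|S|$. The terms with $B\cap C_j\ne\emptyset$ vanish, either by induction or because hyperedges have size at most $k$. What remains is
$$\gamma_S(a^j)+\gamma_{S+w}(a^j)=0.$$
The covering property with $a^j_w=0$ gives $\gamma_S=0$. The other states of $w$ then give $\gamma_{S+w}=0$. Hence $\gamma=0$, which proves the rank assertion.

**Step 2: Rigidity.** Fix a correspondence for the full signature, together with $w$ and $y$. Let
$$E=\operatorname{span}_{\mathbb R}\{\operatorname{dlog}p_A(y_A):w\notin A\}.$$
By Step 1, $E$ spans $\Omega$ over $F$. Lemma 9 then gives $F\otimes_{\mathbb R}E\cong\Omega$. It also gives $E=\Lambda_{y'}$ for every $y'$ that agrees with $y$ outside $w$.

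Put $r_b=p(X_w=b\mid y_{V\setminus w})$. Each $\operatorname{dlog}r_b$ lies in $E$. Differentiating $\sum_br_b=1$ yields
$$\sum_b r_b\otimes\operatorname{dlog}r_b=0\qquad\text{in }F\otimes_{\mathbb R}E.$$
The $r_b$ are linearly independent over $\mathbb R$ by Lemma 6(b). Therefore $\operatorname{dlog}r_b=0$ for every $b$.

Since $w$ and $y$ were arbitrary, $p(x)/p(x')$ has zero differential whenever $x$ and $x'$ differ in one coordinate. Multiplying such ratios extends this to all $x,x'$. The parameters are products of these ratios, so $\mathrm d\theta=0$ and $e=0$. Lemmas 10 and 8 complete the proof. ∎
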